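\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sz}{\operatorname{sz}}

\title{Five Minimax Regimes for a Smooth Score\\ in the Dynamic Bradley-Terry Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for dynamic ranking impose one degree of smoothness on all items. This paper asks
how accurately an item with an $\alpha$-smooth score can be rated when its opponents are only
$\beta$-H\"older and no two games are simultaneous. With $n$ items and $N$ games per item, we
show that the minimax relative error for $3\le n\le N^{19}$ is, up to constants,
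\[
N^{-\frac{\alpha}{2\alpha+1}}+\sum_{k=2}^{5}(nN^k)^{-1/\left(2+\frac1\alpha+\frac{k-1}{k\beta}\right)} .
\]
Each of the five terms dominates somewhere. The first is the error of an oracle who knows the
opponents. The others are the costs of learning the second to fifth moments of the opponents'
fluctuations between games, and the last three matter only on sparse schedules. The rate is
attained by an estimator that uses past games only. Above a sharp threshold on $n$, this
estimator is asymptotically normal and equivalent to the oracle local likelihood estimator.
Kernel Rank Centrality misses the minimax rate by a power of $N$ whenever $\alpha>2\beta$, for
every symmetric kernel and every bandwidth.
\end{abstract}

\tableofcontents

\section{Introduction}

Ratings that change over time are used in sports, online games and recommendation. The rated
items need not change in the same way. One team may improve gradually while its rivals go
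through injuries and short runs of form. Since a team is observed only through its games
against those rivals, it is unclear whether its own regularity helps in rating it.

The dynamic version of the Bradley-Terry model \cite{BT} is the standard setting for this
problem. Bong et al.\ \cite{Bong} analyze a kernel-weighted likelihood, and Karl\'e and Tyagi
\cite{KT} a nearest neighbor spectral method, both with Lipschitz winning probabilities.
Araya et al.\ \cite{AKT} use a global smoothness condition in a related linear model, and
Zanetti \cite{Z} shows that Elo ratings track slowly changing skills. Tian, Shi, Shen and Song
\cite{TSSS} let every pair meet at its own random times. They introduce Kernel Rank Centrality
(KRC) and obtain entrywise rates and asymptotic normality when all scores have three
derivatives. In each of these works the regularity assumption concerns the whole score vector.

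Our question comes from the bias formula in Theorem 2 of \cite{TSSS}. Let $\bm P^*(t)$ be
the population transition matrix of KRC, $\bm\pi(t)$ its stationary vector and $\bm A^\#$ the
group inverse of $\bm I-\bm P^*$. The leading bias is proportional to
$\bm\pi^\top\ddot{\bm P}^*\bm A^\#$, which appears to involve the curvature of every score.
However, differentiating $\bm\pi^\top(\bm I-\bm P^*)=0$ twice gives
\[
\bm\pi^\top\ddot{\bm P}^*\bm A^\#=\ddot{\bm\pi}^\top-2\dot{\bm\pi}^\top\dot{\bm P}^*\bm A^\# .
\]
So the only curvature in the bias of an item is its own, and the motion of its opponents enters
quadratically. How much smoothness do the opponents need, and what is lost when they have less?

The main contribution of this paper is the minimax rate for this problem, without logarithmic
factors. It covers the design of \cite{TSSS} for all $n\ge3$ and any number of games per pair,
as well as sparse designs in which most pairs never meet. As an example, take a twice
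differentiable score and opponents with H\"older exponent $1/2$, which is essentially the
regularity of the random walks in \cite{Gl}. With $N$ games per item, no tuning of KRC does
better than $N^{-1/3}$, whereas $N^{-2/5}$ is attainable. In a single round robin, $N^{-2/5}$
remains attainable exactly down to H\"older exponent $1/10$.

The closest results come from outside ranking. Shen et al.\ \cite{Shen} for variance functions,
and Kennedy et al.\ \cite{Ken} for treatment effects, estimate a smooth function in the
presence of one or two rough ones. They find two regimes, and for bounded $n$ our exponents
agree with theirs. Here the number of nuisance curves grows, and each is seen only through
comparisons with the others. This produces further regimes, in which the obstruction is cubic,
quartic or quintic.

Several tools are borrowed. Expanding an integral functional around a pilot and truncating
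products of wavelet components goes back to \cite{BM,KP,Robins,Tch}. Entrywise control of the
inverse Bradley-Terry information, or of a group inverse, is used in \cite{SY,TSSS}, and we
extend it to derivatives of all orders. Our lower bounds use localized mixtures and moment
matching, as in \cite{Shen,Ken}. The constructions there rely on designs with gaps, which are
not available here. We use continuous processes on the circle instead, calibrated so that all
small trees of games have exactly the same law under two priors.

Section \ref{sec:model} describes the model, Section \ref{sec:method} constructs the estimator
and Section \ref{sec:theory} states the results. Section \ref{sec:disc} discusses what remains
open. The paper is theoretical, and all proofs are in the appendix.

\section{Dynamic Bradley-Terry model}\label{sec:model}

There are $n\ge3$ items with positive scores $\pi_i(u)$, $u\in[0,1]$, normalized by
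$\sum_i\pi_i(u)=1$. Let $M>0$ be the mean number of games per pair.

\begin{assumption}[Comparisons]\label{A1}
Each pair has $\lceil M\rceil$ scheduled games, and all games are independent. A scheduled game
is played with probability $q=M/\lceil M\rceil$, at a uniform time in $[0,1]$. In a game played
at time $u$, item $j$ beats item $i$ with probability
$y^*_{ij}(u)=\pi_j(u)/\{\pi_i(u)+\pi_j(u)\}$.
\end{assumption}

For integer $M$ this is the design of \cite{TSSS} with equal numbers of games. For $M<1$ the
comparison graph is an Erd\H os--R\'enyi graph. We put
\[
m=n-1,\qquad N=mM,
\]
so that $N$ is the mean number of games per item.

For $s>0$, let $\mathcal H(s,L)$ be the set of functions whose derivatives of orders
$1,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivative of order $\lceil s\rceil-1$
is H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $\kappa>1$, $L>0$,
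$0<\beta\le1$ and $\alpha\ge\beta$.

\begin{assumption}[One smooth score]\label{A2}
For all $u$, $\max_i\pi_i(u)/\min_i\pi_i(u)\le\kappa$. Moreover
$\log\pi_i\in\mathcal H(\beta,L)$ for every $i$, and $\log\pi_1\in\mathcal H(\alpha,L)$.
\end{assumption}

Let $\Pi$ be the class of such scores. The target is $\pi_1(t)$ at a fixed $t\in(0,1]$. We call
items $2,\dots,n$ the \emph{field}, and define
\[
\tau=\log\frac{m\pi_1}{1-\pi_1},\qquad \theta_j=\log\frac{m\pi_j}{1-\pi_1}\quad(2\le j\le n).
\]
These functions are bounded by $\log\kappa$, and $m^{-1}\sum_je^{\theta_j}=1$. Since $1-\pi_1$
is bounded away from zero, $\tau\in\mathcal H(\alpha,C)$ and $\theta_j\in\mathcal H(\beta,C)$
for a constant $C$. Item $1$ beats $j$ with probability $\sigma(\tau-\theta_j)$, where
$\sigma(x)=1/(1+e^{-x})$.

\section{Field-corrected local likelihood}\label{sec:method}

\subsection{Method}

We use the games in $(t-h,t]$, where $\lambda=Nh$ is an integer and, for a fixed $\eta>0$,
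\begin{equation}\label{hrange}
N^{\eta-1}\le h\le N^{-\eta}.
\end{equation}
In this section and in Appendices \ref{app:score} and \ref{app:upper}, curves are read on the
clock $x=N(t-u)\in[0,\lambda)$. On this clock an item plays one game per unit time on average.
Let $\ell=\lceil\alpha\rceil-1$, $B=1+\log\kappa$, $\mathcal B=[-B,B]^{\ell+1}$ and
\[
\bm z(x)=\big(1,x/\lambda,\dots,(x/\lambda)^\ell\big)^\top,\qquad
\bm\phi_{\bm b}(x,\vartheta)=\bm z(x)\,\sigma(\bm b^\top\bm z(x)-\vartheta),
\]
where $\bm b=(b_0,\dots,b_\ell)^\top$. For a game $g$ of item $1$ in the window, write $x_g$
for its time, $j_g$ for the opponent and $Y_g$ for the indicator that item $1$ wins. An oracle
who knew the curves $\theta_j$ would solve the local likelihood equation
\[
\bm U^o(\bm b):=\frac1\lambda\sum_g\big\{\bm z(x_g)Y_g-\bm\phi_{\bm b}(x_g,\theta_{j_g}(x_g))\big\}=\bm 0
\]
and estimate $\tau$ at time $t$ by the first coordinate $b_0^o$ of the root. Replacing the
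curves by a constant pilot $\hat{\bm\theta}$ creates the bias $\mathcal C(\bm\phi_{\bm b})$,
where
\[
\mathcal C(\phi)=\frac1{m\lambda}\sum_{j=2}^n\int_0^\lambda
\big\{\phi(x,\theta_j(x))-\phi(x,\hat\theta_j)\big\}\,dx .
\]
This is an average over the field, so it can be estimated far more accurately than any single
curve. We estimate it from the games within the field.

\subsection{Win rates and their inverse}

Define $F:\mathbb R^m\to\mathbb R^m$, with all indices running over the field, by
\[
F_j(\bm\theta)=\frac1{m-1}\sum_{i\ne j}\sigma(\theta_j-\theta_i)+\frac1m\sum_ie^{\theta_i}-1 .
\]
Then $p_j(x)=F_j(\bm\theta(x))$ is the win rate of $j$ within the field. For an array with at
least two indices, let $\|\cdot\|_*$ be the largest sum of absolute entries obtained by fixing
the value of any one index and summing over the others.

\begin{lemma}[Inverse of the win rate map]\label{lem:inv}
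$F$ is injective. There are constants $c_0>0$ and $C_d$, depending only on $B$ and $d$, with the
following property. For each $\bm\theta^0\in[-B,B]^m$, $F$ has a smooth inverse $G$ on
$\{\bm p:\|\bm p-F(\bm\theta^0)\|_\infty<c_0\}$, and on this set the array
$\nabla^dG=(\partial_{j_1}\cdots\partial_{j_d}G_i)$ satisfies $\|\nabla^dG\|_*\le C_d$ for
every $d\ge1$.
\end{lemma}

Let $D=\lceil3/(\beta\eta)\rceil$. Give each scheduled game within the field a label,
independently and uniformly at random. The label consists of an \emph{owner}, who is one of the
two players, and a \emph{fold} $f\in\{0,\dots,D\}$. Let $X_{jf}$ be the measure on
$[0,\lambda)$ that puts mass $\omega=2(D+1)m/(m-1)$ at the time of each game in fold $f$ that
$j$ owns and wins. Fold $0$ gives the pilot:
\begin{equation}\label{pilot}
\hat p_j=\frac{X_{j0}([0,\lambda))}{\lambda},\qquad
\hat{\bm\theta}\in\mathop{\rm argmin}_{\bm\theta\in[-B,B]^m}\|F(\bm\theta)-\hat{\bm p}\|_\infty,
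\qquad \bm p^0=F(\hat{\bm\theta}).
\end{equation}

\subsection{The correction}

Let $G$ be the inverse of $F$ near $\bm p^0$. Given $\phi$, define
\[
\Phi(x,\bm p)=\frac1m\sum_i\phi(\lfloor x\rfloor,G_i(\bm p)),\qquad
c_{\bm j}(x)=\frac1{d!}\,\partial_{p_{j_1}}\cdots\partial_{p_{j_d}}\Phi(x,\bm p^0),
\quad \bm j=(j_1,\dots,j_d).
\]
Let $Q_l$ replace a function or a measure by its average density on each dyadic interval of
length $2^{-l}$. Put $\Delta_0=Q_0$ and $\Delta_l=Q_l-Q_{l-1}$ for $l\ge1$. For
$\bm l\in\{0,1,\dots\}^d$, set
\begin{equation}\label{Tl}
T_{\bm l}=\frac1\lambda\sum_{\bm j}\int_0^\lambda c_{\bm j}(x)
\prod_{f=1}^d\Delta_{l_f}\big(X_{j_ff}-p^0_{j_f}\big)(x)\,dx .
\end{equation}
We will see that the mean and the standard deviation of $T_{\bm l}$ are governed by
\[
\sz(\bm l)=\prod_{f:\,l_f\ge1}(N2^{l_f})^{-\beta},\qquad
\sd(\bm l)=\Big(\frac{2^{|\bm l|-\max\bm l}}{m\lambda}\Big)^{1/2},\qquad |\bm l|=\sum_fl_f .
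\]
Let $\Lambda_d$ consist of $\bm 0$ and of those $\bm l$ whose largest entry occurs at least
twice and for which $\sd(\bm l)\le\sz(\bm l)$. This set is finite. Define
\begin{equation}\label{score}
\hat{\mathcal C}(\phi)=\sum_{d=1}^D\sum_{\bm l\in\Lambda_d}T_{\bm l},\qquad
\hat{\bm U}(\bm b)=\frac1\lambda\sum_g\big\{\bm z(x_g)Y_g-\bm\phi_{\bm b}(x_g,\hat\theta_{j_g})\big\}
-\hat{\mathcal C}(\bm\phi_{\bm b}).
\end{equation}
The terms with large $\bm l$ use the rare occasions on which one item plays several games in
quick succession. Algorithm \ref{alg} collects the steps.

\begin{algorithm}[h]
\caption{Field-corrected local likelihood}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The games in $(t-h,t]$ and the parameters $M,\alpha,\beta,\kappa,\eta$.
\STATE Label the games within the field and compute the pilot \eqref{pilot}.
\STATE Form the corrected score $\hat{\bm U}$ in \eqref{score}.
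\STATE Let $\hat{\bm b}$ minimize $\|\hat{\bm U}(\bm b)\|$ over $\mathcal B$.
\RETURN $\hat\pi_1(t)=e^{\hat b_0}/(m+e^{\hat b_0})$.
\end{algorithmic}
\end{algorithm}

\section{Learning Theory}\label{sec:theory}

Throughout, Assumptions \ref{A1} and \ref{A2} hold, $3\le n\le N^A$ for an arbitrary fixed $A$,
and $N$ exceeds a constant. Constants, including those in $\lesssim$ and $\asymp$, depend only
on $\alpha,\beta,L,\kappa,t,A$ and $\eta$. Let $\gamma_k=(k-1)/(k\beta)$ and
\begin{equation}\label{rate}
\eps_1=N^{-\frac\alpha{2\alpha+1}},\qquad
\eps_k=(nN^k)^{-1/(2+1/\alpha+\gamma_k)}\quad(k\ge2),\qquad r=\max_{k\ge1}\eps_k .
\end{equation}

\begin{theorem}[Rate of convergence]\label{thm:upper}
With $h=\lceil Nr^{1/\alpha}\rceil/N$ and a sufficiently small $\eta=\eta(\alpha,\beta)$,
Algorithm \ref{alg} satisfies
\[
\sup_{\bm\pi\in\Pi}\E\big|\log\{\hat\pi_1(t)/\pi_1(t)\}\big|\lesssim r .
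\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose that $n\le N^{19}$ or $\beta\ge1/60$. Then the maximum in \eqref{rate} is attained at
some $k\le5$, and
\[
\inf_{\tilde\pi_1}\sup_{\bm\pi\in\Pi}\E\big|\log\{\tilde\pi_1/\pi_1(t)\}\big|\gtrsim r ,
\]
where the infimum is over all estimators, including those that use games after time $t$.
\end{theorem}

The rate $\eps_k$ has a simple interpretation. The opponents can fluctuate with amplitude $a$
on the time scale $\delta=a^{1/\beta}$. The $k$th moment of these fluctuations shifts the
apparent score of item $1$ by $\eps=a^k$, and a smooth score can imitate this shift on a window
of length $h=\eps^{1/\alpha}$. The moment is revealed by groups of $k$ linked games within
time $\delta$, of which the window contains about $nNh(N\delta)^{k-1}$. Equating this number
with $\eps^{-2}$ gives $\eps=\eps_k$.

In the design of \cite{TSSS} we have $M\ge1$, and only two terms matter (see \eqref{regime}):
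\[
r\asymp(nM)^{-\frac{\alpha}{2\alpha+1}}+(n^3M^2)^{-\frac{2\alpha\beta}{4\alpha\beta+\alpha+2\beta}} .
\]
For $n=N^\nu$ and $k\ge2$, the term $\eps_{k+1}$ overtakes $\eps_k$ at
$\nu=k^2-k-1+\beta k(k+1)(2+1/\alpha)$. Thus, for small $\beta$, the regimes $k=2,3,4,5$ occupy
approximately $\nu\in(0,1)$, $(1,5)$, $(5,11)$ and $(11,19)$. Under the hypothesis of Theorem
\ref{thm:lower}, the oracle rate $\eps_1$ is attainable if and only if
\[
n\gtrsim N^{\nu^*},\qquad
\nu^*=\max_{k\ge1}\,(k-1)\Big(\frac{\alpha}{k\beta(2\alpha+1)}-1\Big).
\]
In particular it is always attainable when $\beta\ge1/4$. Above the threshold, not knowing the
opponents costs nothing to first order.

\begin{theorem}[Oracle equivalence and asymptotic normality]\label{thm:clt}
Let $N\to\infty$ and $n/N^{\nu^*}\to\infty$. Let $h=O(N^{-1/(2\alpha+1)})$ satisfy
\eqref{hrange}. Then $\hat b_0-b_0^o=o_p((Nh)^{-1/2})$. If also $Nh^{2\alpha+1}\to0$, then
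\[
\frac1{\ell+1}\Big\{Mh\sum_{j\ne1}y^*_{1j}(t)\big(1-y^*_{1j}(t)\big)\Big\}^{1/2}
\log\frac{\hat\pi_1(t)}{\pi_1(t)}\ \overset d\longrightarrow\ \mathcal N(0,1).
\]
\end{theorem}

The five regimes are not caused by the normalization $\sum_i\pi_i=1$. They also govern the
prediction of a game between two smooth items.

\begin{theorem}[Winning probabilities]\label{thm:win}
Let $n\ge4$, assume the hypothesis of Theorem \ref{thm:lower}, and require also that
$\log\pi_2\in\mathcal H(\alpha,L)$. The minimax mean absolute error for $y^*_{12}(t)$ is of
order $\min\{r,\,M^{-\alpha/(2\alpha+1)}\}$.
\end{theorem}

Finally, call an estimator \emph{time-symmetric} if it depends on the time $u$ of each game only
through $|u-t|$. KRC and the weighted maximum likelihood estimator of \cite{Bong} have this
property for every symmetric kernel and every bandwidth.

\begin{theorem}[Limit of symmetric smoothing]\label{thm:krc}
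If $t\in(0,1)$, every time-symmetric estimator satisfies
\[
\sup_{\bm\pi\in\Pi}\E\big|\log\{\tilde\pi_1/\pi_1(t)\}\big|\gtrsim N^{-\frac{2\beta}{4\beta+1}} .
\]
\end{theorem}

This bound exceeds $r$ by a power of $N$ whenever $\alpha>2\beta$.

\section{Discussion}\label{sec:disc}

A smooth score can be estimated at its own rate against very rough opponents, provided that
there are enough of them. Otherwise the error is set by one moment of the opponents'
fluctuations, and the order of that moment increases as the schedule becomes sparser.

Theorem \ref{thm:upper} holds for every polynomial $n$, but we have not proved it sharp when the
maximum in \eqref{rate} is attained only at $k\ge6$. This requires both $n>N^{19}$ and
$\beta<1/60$. Our construction does not match trees of four games when $k=6$. Such trees use the
identities of the opponents, which our correction ignores, so a better estimator may exist
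there. The correction also uses the known uniform law of the game times and known smoothness
indices, and it is much more expensive to compute than KRC. Unknown schedules, adaptation and
online updating remain open.

\appendix
\section{Proofs of the results in Sections \ref{sec:method} and \ref{sec:theory}}

We first prove Lemma \ref{lem:inv} and compare the corrected score with the oracle score. The
upper bound and the limit theorem follow from that comparison. The lower bounds come last.

\subsection{Proof of Lemma \ref{lem:inv}}

The first sum in $F_j$ has average $1/2$ over $j$. So $F(\bm\theta)=F(\bm\theta')$ implies that
$\sum e^{\theta_i}=\sum e^{\theta'_i}$ and that the first sums agree for every $j$. Taking $j$
to maximize $\theta_j-\theta'_j$ shows that $\bm\theta-\bm\theta'$ is constant, and hence zero.

The norm $\|\cdot\|_*$ dominates the $\ell_\infty$ operator norm. It is submultiplicative when
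two arrays are contracted along one index, as one sees by summing first over the array that
does not carry the fixed index. Let $\|\bm\theta\|_\infty\le B+1$. An entry of $\nabla^dF$ is
$O(1)$ if all its indices agree, $O(1/m)$ if they take two values, and zero otherwise. Hence
$\|\nabla^dF\|_*\lesssim1$.

We have $\nabla F=\bm A+\bm 1\bm v^\top$, where $v_i=e^{\theta_i}/m$ and $\bm A$ is the
Laplacian with weights $\sigma'(\theta_i-\theta_j)/(m-1)$. The matrix $\bm I-\bm A$ is symmetric
and stochastic, with all entries at least $c/m$. By Doeblin's bound, the group inverse
$\bm A^\#=\sum_{i\ge0}\{(\bm I-\bm A)^i-\bm1\bm1^\top/m\}$ satisfies $\|\bm A^\#\|_*\le2/c$.
Direct multiplication gives
\[
(\nabla F)^{-1}=\bm A^\#+\frac{\bm 1(\bm 1/m-\bm A^\#\bm v)^\top}{\bm v^\top\bm 1}.
\]
The entries of the last term are $O(1/m)$, so $\|(\nabla F)^{-1}\|_*\lesssim1$. Together with the
bound on $\nabla^2F$, the inverse function theorem in $\ell_\infty$ gives $G$ on a ball whose
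radius does not depend on $m$, with $\|G-\bm\theta^0\|_\infty\le1$.

Differentiating $F\circ G=\mathrm{id}$ $d$ times, for $d\ge2$, expresses $\nabla^dG$ as a bounded
number of terms $-(\nabla F)^{-1}\nabla^sF[\nabla^{d_1}G,\dots,\nabla^{d_s}G]$ with all $d_i<d$.
Each is built by successive contractions along one index. Induction on $d$ completes the proof.
\qed

\subsection{Expansion of the corrected score}\label{app:score}

Let $\rho=N^{-\beta\eta/3}$ and
$\Xi=\sup_{\bm b\in\mathcal B}\|\hat{\bm U}(\bm b)-\bm U^o(\bm b)\|$.

\begin{lemma}[Score approximation]\label{lem:score}
Under \eqref{hrange}, there is an event $\mathcal E$ of probability at least $1-1/N$ such that
\[
\E[\Xi\,1_{\mathcal E}]\lesssim R:=\frac{m^{-1/2}+\rho}{\sqrt\lambda}
+\sum_{k=2}^D(nN^kh)^{-1/(2+\gamma_k)} .
\]
\end{lemma}

\begin{proof}
Each item has $N/q$ scheduled games, and the time of each has subdensity $q/N$ on
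$[0,\lambda)$.

\emph{Step 1: the pilot.} The variable $\hat p_j$ is a sum of independent terms bounded by
$\omega/\lambda$. Its mean is $\lambda^{-1}\int p_j$ and its variance is at most
$\omega/\lambda$. By Bernstein's inequality and a union bound, with probability at least
$1-1/N$,
\[
\sup_x\|\hat{\bm p}-\bm p(x)\|_\infty\le C\big(h^\beta+\sqrt{\log N/\lambda}\big)\le\rho .
\]
Call this event $\mathcal E$. On it, $\|\bm p^0-\bm p(x)\|_\infty\le2\rho$. Lemma \ref{lem:inv}
then gives $\bm\theta(x)=G(\bm p(x))$ and $\|\bm\theta(x)-\hat{\bm\theta}\|_\infty\lesssim\rho$.

Let $\mathcal A$ be generated by all labels and by the games in fold $0$. Given $\mathcal A$,
the measures $X_{jf}$ with $f\ge1$ are independent. The conditional mean density of $X_{jf}$ is
\[
p_{jf}(x)=\frac{\omega q}{N}\sum\sigma(\theta_j(x)-\theta_i(x))\in[0,\omega],
\]
where the sum is over the scheduled games with label $(j,f)$ and $i$ is the opponent. Since the
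labels are independent, $\E p_{jf}(x)=p_j(x)$ and $\operatorname{Var}p_{jf}(x)\lesssim1/N$.

\emph{Step 2: Taylor expansion.} In Steps 2--4, fix a scalar function $\phi(x,\vartheta)$ that
has bounded $\vartheta$-derivatives up to order $D+1$ and is $O(1/\lambda)$-Lipschitz in $x$.
By the chain rule,
\[
|c_{\bm j}(x)|\le\bar c_{\bm j}:=\frac Cm\sum_i\sum_{\mathcal P}\prod_{S\in\mathcal P}
|\partial_{\bm j_S}G_i(\bm p^0)|,
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,d\}$. Fix $j_f=j$. Sum first over the
indices in blocks that do not contain $f$, and then over $i$ and the remaining indices. Lemma
\ref{lem:inv} gives
\begin{equation}\label{slice}
\sum_{\bm j:\,j_f=j}\bar c_{\bm j}\lesssim\frac1m\quad\text{for all }f\text{ and }j,
\qquad \sum_{\bm j}\bar c_{\bm j}\lesssim1 .
\end{equation}
The same bounds hold at order $D+1$ throughout the domain of $G$.

Let $T^*_{\bm l}$ be \eqref{Tl} with $p_j$ in place of $X_{jf}$. H\"older continuity gives
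$\|\Delta_lp_j\|_\infty\lesssim(N2^l)^{-\beta}$ for $l\ge1$. Hence the Haar series of $p_j$
converges absolutely and $|T^*_{\bm l}|\lesssim\sz(\bm l)$. Since $\rho^{D+1}\le1/N$, Taylor's
formula yields, on $\mathcal E$,
\begin{equation}\label{taylor}
\mathcal C(\phi)=\sum_{d=1}^D\sum_{\bm l}T^*_{\bm l}+O(1/\lambda).
\end{equation}
If $\bm l$ has a unique largest entry $l\ge1$, then $T^*_{\bm l}=0$. Indeed, on each dyadic
interval of length $2^{1-l}$, that factor integrates to zero, while $c_{\bm j}$ and the other
factors are constant.

\emph{Step 3: mean and variance of $T_{\bm l}$.} The conditional mean of $T_{\bm l}$ is
\eqref{Tl} with $p_{jf}$ in place of $X_{jf}$. Replace the factors one at a time, and use
\eqref{slice} and the boundedness of $\Delta_l$ on $L^1$ and $L^\infty$. This gives
\begin{equation}\label{labels}
\E\big|\E(T_{\bm l}\mid\mathcal A)-T^*_{\bm l}\big|
\lesssim\frac1{m\lambda}\sum_{j,f}\E\int|p_{jf}-p_j|\lesssim N^{-1/2}.
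\end{equation}
The integral kernel of $\Delta_l$ is bounded by $2^l$, and it vanishes unless its two arguments
lie in the same dyadic interval of length $\min(1,2^{1-l})$. Summing over at most $N/q$
independent games,
\[
\big|\operatorname{Cov}\big(\Delta_lX_{jf}(x),\Delta_lX_{j'f}(x')\mid\mathcal A\big)\big|
\lesssim1\{j=j'\}\big(2^l1\{|x-x'|\le2^{1-l}\}+N^{-1}\big).
\]
Expand $\operatorname{Var}(T_{\bm l}\mid\mathcal A)$ using the independence of the folds. Each
term has covariance factors for $f$ in a nonempty set $S$, and bounded products of means for
the other $f$. By \eqref{slice}, the sum of $\bar c_{\bm j}\bar c_{\bm j'}$ over
$\bm j_S=\bm j'_S$ is $O(1/m)$. The quantity $\sum_{f\in S}l_f-\max_{f\in S}l_f$ is nondecreasing
in $S$, so
\[
\iint\prod_{f\in S}\big(2^{l_f}1\{|x-x'|\le2^{1-l_f}\}+N^{-1}\big)\,dx\,dx'
\lesssim\lambda2^{|\bm l|-\max\bm l}+\lambda^2/N .
\]
As $\lambda\le N$, we obtain $\operatorname{Var}(T_{\bm l}\mid\mathcal A)\lesssim\sd(\bm l)^2$.

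\emph{Step 4: summation over scales.} The entries of $\bm l\in\Lambda_d$ are at most
$\log_2(m\lambda)$. The errors \eqref{labels} therefore add up to
$O(N^{-1/2}\log^DN)=O(\rho\lambda^{-1/2})$, and the remainder in \eqref{taylor} obeys the same
bound. By the definition of $\Lambda_d$,
\[
\E\big[|\hat{\mathcal C}(\phi)-\mathcal C(\phi)|1_{\mathcal E}\big]
\lesssim\frac{m^{-1/2}+\rho}{\sqrt\lambda}+\sum_{d\le D}\sum_{\bm l}\min\{\sz(\bm l),\sd(\bm l)\},
\]
where $\bm l$ runs over vectors with at least two positive entries. Suppose that there are $k$
of them. Write them as $l-e_1,\dots,l-e_k$ with $l=\max\bm l$, and put $e=\sum e_i$ and
$V=N2^{l-e/k}$. Then
\[
\sz(\bm l)=V^{-k\beta},\qquad \sd(\bm l)^2=\frac{V^{k-1}}{mN^kh\,2^{e/k}} .
\]
For fixed $(e_i)$, the first decreases and the second increases geometrically in $l$. The sum
over $l$ of the minimum is thus at most a constant times the value at the crossing point,
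which is $(mN^kh\,2^{e/k})^{-1/(2+\gamma_k)}$. This is summable over $(e_i)$. Hence
$\E[|\hat{\mathcal C}(\phi)-\mathcal C(\phi)|1_{\mathcal E}]\lesssim R$.

\emph{Step 5: the games of item $1$.} Let
$\tilde{\mathcal C}(\phi)=\lambda^{-1}\sum_g\{\phi(x_g,\theta_{j_g}(x_g))-\phi(x_g,\hat\theta_{j_g})\}$.
Given $\mathcal A$, its mean is $\mathcal C(\phi)$, and on $\mathcal E$ its variance is
$O(\rho^2/\lambda)$. So
$\E[|\tilde{\mathcal C}(\phi)-\hat{\mathcal C}(\phi)|1_{\mathcal E}]\lesssim R$.

Now $\hat{\bm U}(\bm b)-\bm U^o(\bm b)=(\tilde{\mathcal C}-\hat{\mathcal C})(\bm\phi_{\bm b})$,
and both functionals are linear in $\phi$. The last bound therefore applies to every mixed
derivative $\partial_S=\prod_{i\in S}\partial_{b_i}$ of this difference, uniformly in $\bm b$.
The lemma follows from the inequality
$\sup_{\mathcal B}|H|\lesssim\sum_{S\subset\{0,\dots,\ell\}}\int_{\mathcal B}|\partial_SH|$,
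which holds for smooth $H$ by the fundamental theorem of calculus in each coordinate.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:clt}}\label{app:upper}

Let $\bm b^{*\top}\bm z(x)$ be the Taylor polynomial of $\tau$ at $x=0$. Its error on the window
is $O(h^\alpha)$, and $\mathcal B$ contains the unit ball around $\bm b^*$. The matrix
$\lambda^{-1}\sum_g\bm z(x_g)\bm z(x_g)^\top$ has mean $\bm J=[1/(i+j+1)]_{0\le i,j\le\ell}$,
and its entries have variance $O(1/\lambda)$. Outside an event of probability $O(1/\lambda)$,
it is therefore at least $\bm J/2$. Then $-\nabla\bm U^o\succeq c\bm I$ on $\mathcal B$, so
\begin{equation}\label{mono}
\|\bm b-\bm b'\|\lesssim\|\bm U^o(\bm b)-\bm U^o(\bm b')\|\qquad(\bm b,\bm b'\in\mathcal B).
\end{equation}
Also
\begin{equation}\label{lead}
\bm U^o(\bm b^*)=\frac1\lambda\sum_g\bm z(x_g)\{Y_g-y^*_{j_g1}(x_g)\}+\bm e,
\qquad\E\|\bm e\|\lesssim h^\alpha,
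\end{equation}
so $\E\|\bm U^o(\bm b^*)\|\lesssim\lambda^{-1/2}+h^\alpha$.

\paragraph{Proof of Theorem \ref{thm:upper}:}
By the definition of $\hat{\bm b}$, $\|\bm U^o(\hat{\bm b})\|\le\|\bm U^o(\bm b^*)\|+2\Xi$.
The loss is at most $|\hat b_0-b_0^*|$, which never exceeds $2B$. By \eqref{mono} and Lemma
\ref{lem:score}, the risk is $O(h^\alpha+\lambda^{-1/2}+R)$.

The stated $h$ satisfies \eqref{hrange} for small $\eta$, because
$\eps_1\le r\le\max\{\eps_1,N^{-2/(2+1/\alpha+1/\beta)}\}$. We have $h^\alpha\asymp r$. Since
$h\ge\eps_k^{1/\alpha}$ for every $k$, we also have $\lambda^{-1/2}\le\eps_1$ and
$(nN^kh)^{-1/(2+\gamma_k)}\le\eps_k$. \qed

\paragraph{Proof of Theorem \ref{thm:clt}:}
Since $\nu^*\ge0$, $m\to\infty$. For $k\ge2$,
\[
\frac{nN^kh}{\lambda^{1+\gamma_k/2}}=\frac{nN^{k-1}}{\lambda^{\gamma_k/2}}
\gtrsim\frac{n}{N^{\nu^*}}\to\infty .
\]
Thus $\Xi=o_p(\lambda^{-1/2})$. With probability tending to one, $\bm U^o$ is the gradient of a
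strongly concave function on $\mathcal B$. As $\bm U^o(\bm b^*)=O_p(\lambda^{-1/2})$, it has a
root $\bm b^o=\bm b^*+O_p(\lambda^{-1/2})$. Comparing $\hat{\bm b}$ with $\bm b^o$ gives
$\|\bm U^o(\hat{\bm b})\|\le2\Xi$, and \eqref{mono} proves the first claim.

Let $\iota=m^{-1}\sum_jy^*_{1j}(1-y^*_{1j})$, evaluated at time $t$. Between $\bm b^*$ and
$\bm b^o$ we have $-\nabla\bm U^o=\iota\bm J+o_p(1)$. The sum in \eqref{lead} has independent
centered terms of size $O(1/\lambda)$ and covariance $\lambda^{-1}\{\iota\bm J+o(1)\}$. When
$\lambda h^{2\alpha}\to0$, the Lindeberg theorem gives
$\sqrt{\lambda\iota}\,(b^o_0-b^*_0)\to\mathcal N(0,(\bm J^{-1})_{00})$. For the Hilbert matrix,
$(\bm J^{-1})_{00}=(\ell+1)^2$. Finally,
$\log\{\hat\pi_1(t)/\pi_1(t)\}=\{1+O(1/n)\}(\hat b_0-b^*_0)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We return to the time variable $u\in[0,1]$. We use the standard testing bound
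\cite[Chapter 2]{Tsy}: if the target takes fixed values at distance $\eps$ under two priors, and
the two laws of the data are within total variation $1/2$, then the minimax mean absolute error
is at least $\eps/4$. Scores are specified through unnormalized strengths.

Let $k$ attain the maximum in \eqref{rate}. Fix an even $C^\infty$ function $\psi$ supported in
$[-1,1]$ with $0\le\psi\le\psi(0)=1$. For a small constant $c>0$, put
\begin{equation}\label{scales}
\eps=r,\quad h=\eps^{1/\alpha},\quad\delta=\eps^{1/(k\beta)},\quad a_0=(c\eps)^{1/k},\quad
a(u)=a_0\psi\Big(\frac{u-t}h\Big).
\end{equation}
For $k\ge2$, the relations $\eps_1\le\eps\le\eps_k$ say that
\begin{equation}\label{budget}
Nh\eps^2\ge1,\qquad nNh(N\delta)^{k-1}\eps^2\le1,
\end{equation}
with equality in the second because $\eps=\eps_k$. In particular $\delta\le1/N\le h$. For
$k\ge3$, the relation $\eps\ge\eps_{k-1}$ gives in addition
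$N\eps^{\gamma_k-\gamma_{k-1}}\le1$. Since $\gamma_k-\gamma_{k-1}=1/\{\beta k(k-1)\}$, we get
\begin{equation}\label{regime}
\delta\le N^{-(k-1)},\qquad n\ge N^{k^2-3k+1}/(h\eps^2)\qquad(k\ge3).
\end{equation}
If $k\ge6$, this forces $n>N^{19}$ and $N^{-1/2}<\eps=\delta^{k\beta}\le N^{-30\beta}$, contrary
to the hypothesis. So $k\le5$.

Membership in $\Pi$ is checked in the same way in every case below. Up to an additive constant,
$\log\pi_1$ has $i$th derivative $O(c\eps h^{-i})$ for each $i\ge0$. It therefore lies in
$\mathcal H(\alpha,Cc)\cap\mathcal H(\beta,Cc)$. Every other log-score is such a function plus,
when $k\ge2$, a function of size $O(a_0)$ with Lipschitz constant $O(a_0/\delta)$. The latter
has $\beta$-H\"older constant $O(a_0\delta^{-\beta})=O(c^{1/k})$. Assumption \ref{A2} thus
holds for small $c$.

\paragraph{The case $k=1$:}
Compare the league in which all strengths equal $1$ with the league in which item $1$ has
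strength $e^{a(u)}$ instead. The Kullback--Leibler divergence is $O(Nha_0^2)=O(c^2)$, and the
values of $\log\pi_1(t)$ differ by order $c\eps$.

\paragraph{A process on the circle:}
Let $U_p$, $p\in\mathbb Z$, be independent uniform angles. Let $\Psi(u)$ move from $U_p$ to
$U_{p+1}$ at constant speed along the shorter arc during $[p\delta,(p+1)\delta]$. Its speed is
$O(1/\delta)$, and times more than $2\delta$ apart involve disjoint sets of the $U_p$. The law
of $\Psi$ is invariant under rotations and reflections. Hence, for every $u$, the angle
$\Psi(u)$ is uniform and independent of the increments $\Psi(\cdot)-\Psi(u)$, which are
symmetric.

\paragraph{The case $k=2$:}
Under the first prior all strengths equal $1$. For the second, split the field into blocks of
size two or three, each with an independent copy of $\Psi$. The members of a block have
strengths $1+a(u)\cos(\Psi(u)+\zeta)$, with offsets $\zeta$ equally spaced around the circle.
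The total strength of the field is then exactly $m$. Item $1$ has strength $v(a(u))$, where
$v(0)=1$ and $v(a)$ solves
\begin{equation}\label{calib}
\E\frac{v(a)}{v(a)+1+a\cos U_0}=\frac{v(0)}{v(0)+1}.
\end{equation}
By the implicit function theorem $v$ is smooth and even, and
\begin{equation}\label{shift}
\log v(a)=\log v(0)-\frac{a^2}{2\{1+v(0)\}}+O(a^4).
\end{equation}
The two values of $\log\pi_1(t)$ thus differ by order $c\eps$.

Let $d_{ij}(u)=y^*_{ij}(u)-1/2$. It is $O(a_0)$ and vanishes for $|u-t|>h$. It has prior mean
zero for every $u$. For pairs containing item $1$ this is \eqref{calib}. For the other pairs
the two strengths are exchangeable, by independence or by a reflection. We use the second
moment method \cite{IS}. If $d'_{ij}$ comes from an independent draw of the prior, then
\[
1+\chi^2=\E\prod_{i<j}\Big(1+4q\int d_{ij}d'_{ij}\Big)^{\lceil M\rceil}
\le\E\exp\Big(\sum_pS_p\Big),\qquad
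S_p=4M\sum_{i<j}\int_{[p\delta,(p+1)\delta]\cap[0,1]}d_{ij}d'_{ij}.
\]
There are $O(h/\delta)$ nonzero $S_p$. They are centered, and those with $p$ of the same parity
are independent. By \eqref{budget}, $|S_p|\lesssim nN\delta\le1$. The terms of $S_p$ for two
pairs are independent unless the pairs meet a common block, which happens for $O(n^3)$ choices.
So $\E S_p^2\lesssim n^3(M\delta a_0^2)^2$. By the Cauchy--Schwarz inequality and \eqref{budget},
\[
1+\chi^2\le\prod_p(\E e^{2S_p})^{1/2}\le\exp(CnN^2h\delta a_0^4)\le e^{Cc^2}.
\]
This proves the case $k=2$.

\paragraph{The cases $k=3,4,5$:}
Both priors are now random, and the proof has five steps.

\emph{Step 1: two processes with matching moments.} Take independent copies
$\Psi_1,\dots,\Psi_k$ of $\Psi$, and put $\Psi_{k+1}=\Psi_1$. Define
\[
\xi_i=\cos(\Psi_i-\Psi_{i+1}),\qquad Z^\pm=(\xi_1+\dots+\xi_{k-1}\pm\xi_k)/k .
\]
The law of $Z^\pm(u)$ does not depend on $u$ and has mean zero. We claim:
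\begin{enumerate}
\item[(a)] $\E\prod_{i=1}^dZ^+(u_i)=\E\prod_{i=1}^dZ^-(u_i)$ for all $d<k$ and all times $u_i$;
\item[(b)] $\mu:=\E Z^+(u)^k-\E Z^-(u)^k>0$;
\item[(c)] $\E[Z^\pm(u')\mid Z^\pm(u)]$ is a deterministic multiple of $Z^\pm(u)$;
\item[(d)] for odd $k$, the processes $Z^-$ and $-Z^+$ have the same law.
\end{enumerate}
Rotating some of the $\Psi_i$ by a half turn shows that the law of $(\xi_1,\dots,\xi_k)$ is
invariant under any even number of sign changes. This gives (d). It also shows that a monomial
in values of the $\xi_i$ has mean zero unless its degrees in $\xi_1,\dots,\xi_k$ all have the
same parity. The sign of $\xi_k$ therefore matters only if all these degrees are odd. This
gives (a), and also
$\mu=2\,k!\,k^{-k}\,\E\prod_i\xi_i(u)=2^{2-k}k!\,k^{-k}$, which is (b). Finally, the properties of
the increments of $\Psi$ give (c), with the multiple $\{\E\cos(\Psi(u')-\Psi(u))\}^2$.

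\emph{Step 2: calibration to the Bradley-Terry link.} Write a strength as $(1+w)/(1-w)$. A game
between $w$ and $w'$, coded as $\pm1$, has mean $K(w,w')=(w-w')/(1-ww')$. For each sign, let
$Z$ have the law of $Z^\pm(u)$, and consider the equation
\begin{equation}\label{fixed}
w(z)+\E\frac{w(z)W\{w(z)-W\}}{1-w(z)W}=az\quad(|z|\le1),\qquad W=w(Z).
\end{equation}
The left side is an analytic map of $w$ near $0$ in $C^1[-1,1]$, and its derivative at $0$ is
the identity. For small $a$ there is thus a unique small solution $w^\pm_a$, analytic in $a$.
Averaging \eqref{fixed} over $z$ with the law of $Z$ gives $\E W=0$, by antisymmetry. Since
$K(w,W)=w-W+wW(w-W)/(1-wW)$, it follows that
\begin{equation}\label{leaf}
\E K(w_a^\pm(z),W^\pm)=az .
\end{equation}

The nonlinear term in \eqref{fixed} equals $\sum_{p\ge1}(w^{p+1}\E W^p-w^p\E W^{p+1})$. Every
term contains both $w$ and $W$. By induction on $i$, therefore,
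$w_a(z)=az+\sum_{i\ge3}a^iP_i(z)$, where $P_i$ is a polynomial of degree at most $i-1$ that is
determined by the moments of $Z$ of order at most $i-1$. By (a), the $P_i$ with $i\le k$ are
the same for both signs. For $p<i\le k$, the coefficient of $a^i$ in $W^p$ is then a common
polynomial in $Z$ of degree less than $k$, and for $p=i$ it is $Z^p$. Hence
\begin{equation}\label{moments}
\E(W^+)^p-\E(W^-)^p=1\{p=k\}\,\mu a^k+O(a^{k+1}),\qquad p\le k .
\end{equation}

\emph{Step 3: the priors.} Give each field item an independent copy $Z_j$ of $Z^\pm$. Put
$W_j(u)=w^\pm_{a(u)}(Z_j(u))$, and let its strength be $v_j=(1+W_j)/(1-W_j)$. Item $1$ has
strength $e^{\tau(u)}m^{-1}\sum_jv_j(u)$, so that $\pi_1=e^\tau/(m+e^\tau)$. Under the prior
$-$ we take $\tau=0$. Under the prior $+$ we take $\tau(u)=T(a(u))$, with $T$ defined as
follows. Let
\[
\bar v^\pm=\E\frac{1+W^\pm}{1-W^\pm},\qquad
\Gamma^\pm(w)=\E K(w,W^\pm)=w-(1-w^2)\sum_{p\ge2}w^{p-1}\E(W^\pm)^p .
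\]
By \eqref{moments} and $|W^\pm|\le2|a|$,
\begin{equation}\label{gaps}
\bar v^+-\bar v^-=2\mu a^k+O(a^{k+1}),\qquad
\Gamma^+(w)-\Gamma^-(w)=-(1-w^2)w^{k-1}\mu a^k+O(a^{k+1}).
\end{equation}
Let $s^-=(\bar v^--1)/(\bar v^-+1)=O(a^2)$, and let $s^+$ solve $\Gamma^+(s^+)=\Gamma^-(s^-)$.
Since $(\Gamma^+)'=1+O(a^2)$, the solution is smooth in $a$ and $s^+-s^-=O(a^{k+1})$. Set
\[
T(a)=\log\frac{1+s^+}{1-s^+}-\log\bar v^+=-2\mu a^k+O(a^{k+1}).
\]
Thus $T(a)/a^k$ is smooth and nonzero at $0$. Both priors are supported on $\Pi$, and their
values of $\log\pi_1(t)$ differ by order $c\eps$.

In the law of the games of item $1$, replace $m^{-1}\sum_jv_j(u)$ by its mean $\bar v^\pm$.
Given the curves, this change has a Kullback--Leibler divergence whose prior mean is
$O(Nh/m)$, which is $O(h)$ by \eqref{regime}. So it suffices to compare the two modified laws.
Under them, item $1$ has a deterministic strength. By the choice of $s^+$, a single game of
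item $1$ has the same law under both.

\emph{Step 4: the schedule.} Games outside $[t-h,t+h]$ are independent fair coins under both
priors. Call two games in this window \emph{linked} if they share an item and their times
differ by at most $2\delta$. Call the connected components \emph{clusters}. Given the schedule,
the outcomes in different clusters are independent.

A connected set of games can be listed so that each game is linked to an earlier one. In the
expected number of such lists of bounded length, the first game contributes a factor $O(nNh)$,
or $O(Nh)$ if it must involve item $1$. Each later game contributes $O(N\delta)$, or
$O(M\delta)$ if both its players have already appeared. Recall that $N\delta\le1$. We obtain
the following probability bounds.
\begin{itemize}
\item Some game of item $1$ is linked to another game: $O(N^2h\delta)$.
\item Some cluster has more than $k$ games: $O(nNh(N\delta)^k)$, which by \eqref{budget} is
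$O(\eps^{-2}N\delta)=O(N^2h\delta)$.
\item Some cluster of at most $k$ games contains a cycle of items or a repeated pair:
$O(nNh\cdot M\delta)=O(N^2h\delta)$.
\end{itemize}
By \eqref{regime}, $N^2h\delta\le h$. So with probability $1-O(h)$, every cluster is either a
single game of item $1$ or a tree on field items with at most $k$ edges. By \eqref{budget}, the
expected number of clusters with exactly $k$ games is $O(\eps^{-2})$.

\emph{Step 5: small trees cannot distinguish the priors.} The law of the $\pm1$ outcomes in a
cluster is determined by the moments
\[
\mathfrak m(S)=\E\prod_{e=(i,j)\in S}K(W_i(u_e),W_j(u_e)),
\]
where $S$ is a subset of its games and $u_e$ is the time of $e$. These moments factor over the
trees of the forest $S$, because the items are independent. Let $S$ be a tree with fewer than
$k$ edges. There are three possibilities.
\begin{itemize}
\item $S$ is a star, possibly a single edge. Integrating out the leaves with \eqref{leaf} gives
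$\prod_ea(u_e)\cdot\E\prod_eZ(u_e)$, up to a sign fixed by the orientation. By (a), this is the
same under both priors.
\item $S$ is a path with three edges, whose middle edge $(i,j)$ has time $u$. By \eqref{leaf}
and (c), $\mathfrak m(S)$ is a multiple of $\E[Z_i(u)Z_j(u)K(W_i(u),W_j(u))]$. This is zero
because $K$ is antisymmetric.
\item $S$ has four edges, so that $k=5$. By (d) and uniqueness in \eqref{fixed},
$w^-_a(z)=-w^+_a(-z)$. Changing the prior thus changes the sign of every process $W_j$ in law.
Each of the four factors changes sign, and $\mathfrak m(S)$ is unchanged.
\end{itemize}
Clusters with fewer than $k$ games therefore have the same law under both priors. In a cluster
with $k$ games, only the moment of the full tree can differ, and it is $O(a_0^k)$. All outcome
probabilities are bounded below, so such a cluster contributes $O(a_0^{2k})=O(c^2\eps^2)$ to
the Kullback--Leibler divergence. The expected total over the good schedules is $O(c^2)$.
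By Pinsker's inequality, the two original laws are within total variation $O(c+\sqrt h)$. This
is below $1/2$ for small $c$ and large $N$. \qed

\subsection{Proof of Theorem \ref{thm:win}}

Theorem \ref{thm:upper}, applied to each of the two items, gives error $O(r)$. If
$M^{-\alpha/(2\alpha+1)}<r$, then $M$ is large. Since $y^*_{12}\in\mathcal H(\alpha,C)$,
ordinary kernel regression of order $\ell$ on the direct games then gives error
$O(M^{-\alpha/(2\alpha+1)})$.

For the lower bound, use \eqref{scales} with $\eps=\min\{r,M^{-\alpha/(2\alpha+1)}\}$. This is at
least $\eps_1$, so the inequalities \eqref{budget} still hold. If $k=1$, then $\eps=r$ and the
earlier construction applies as it stands. If $k\ge3$, then $\eps=r$ as well, because
$M\lesssim1$ by \eqref{regime}.

For $k\ge2$, let the field consist of items $3,\dots,n$. Under the first prior, give item $2$ the
mean strength of the field multiplied by $\sqrt\kappa$. Under the second prior, calibrate it in
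the same way as item $1$, so that its mean winning probability against the field is preserved.
For $k=2$, \eqref{shift} with $v(0)=1$ and $v(0)=\sqrt\kappa$ shows that the two log-strengths
move by different multiples of $a^2$. For $k\ge3$, \eqref{gaps} shows that the $w$-coordinate of
item $2$ moves by order $a^k$, while that of item $1$ moves by $O(a^{k+1})$. In both cases
$y^*_{12}(t)$ changes by order $c\eps$.

The direct games are independent of all the others, and their divergence is
$O(Mhc^2\eps^2)=O(c^2)$. The other games of item $2$ are treated exactly like those of item $1$.
The only change is for $k=2$, where $d_{2j}$ is centered at the null probability $y^0_{2j}$, and
the factor $4$ becomes the constant $1/\{y^0_{2j}(1-y^0_{2j})\}$. \qed

\subsection{Proof of Theorem \ref{thm:krc}}

Choose $s_j\in\{-1,0,1\}$ for $j\ge2$, with $\sum_js_j=0$ and at most one zero. The function
$H(a)=\log(m^{-1}\sum_je^{s_ja})$ is even, and it is of order $a^2$ near $0$, uniformly in $m$.
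Let $\delta=N^{-1/(4\beta+1)}$, $t_*=\min(t,1-t)$ and
\[
\bar a(u)=c\,\delta^\beta\psi\Big(\frac{u-t}{t_*}\Big),\qquad
a(u)=\bar a(u)\operatorname{sign}(u-t)\min\Big\{1,\frac{|u-t|}{\delta}\Big\}.
\]
Give item $j\ge2$ the strength $\exp\{s_ja(u)-H(a(u))\}$, and item $1$ the strength
$\exp\{-H(\bar a(u))\}$. The field has total strength $m$, so $\tau=-H(\bar a)$. Its derivatives
of each order are $O(c^2\delta^{2\beta})$, and $a$ has $\beta$-H\"older constant $O(c)$. This
league belongs to $\Pi$ for small $c$.

Compare it with the league of equal scores, when only $|u-t|$ is recorded for each game. If
$|u-t|\ge t_*$, the game is a fair coin. Otherwise the sign of $u-t$ is uniform, and reversing
it reverses $a(u)$. As $\sigma(x)+\sigma(-x)=1$, every game within the field is again a fair
coin. So is every game of item $1$ with $|u-t|\ge\delta$, because there $H(a)=H(\bar a)$.
The remaining games of item $1$ are won with probability $1/2+O(c^2\delta^{2\beta})$.

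The divergence between the two laws of the recorded data is therefore
$O(c^4N\delta^{1+4\beta})=O(c^4)$. The two values of $\log\pi_1(t)$ differ by order
$c^2\delta^{2\beta}$, and the testing bound completes the proof. \qed

\end{document}
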